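\documentclass[11pt]{article}
\usepackage{fullpage}
\usepackage[utf8]{inputenc}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}
\usepackage{hyperref}

\newtheorem{itheorem}{Informal Theorem}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}

\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\B}{\mathbb{B}}
\newcommand{\T}{{\scriptscriptstyle\mathsf{T}}}
\newcommand{\qsa}{q\mathrm{SA}}
\newcommand{\attn}{\mathcal{A}}
\newcommand{\tr}{\mathcal{T}}
\newcommand{\sm}{\mathrm{softmax}}
\newcommand{\ip}[2]{\langle #1, #2 \rangle}

\title{A Hashing Proof of the Sparse Averaging Theorem\\ for Self-Attention}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A single attention unit can average any $q$ of its $N$ input vectors using low
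precision and keys of dimension $O(q\log N)$. Sanford, Hsu, and Telgarsky
derived this theorem from the restricted isometry property of random matrices
and the dual certificates of Cand\`es and Tao. We give a proof from first
principles whose main steps are one union bound and one induction. The key of
a position lists its hash values, and the query of a set is a Bloom filter
with an integer correction for its false positives. Since keys and queries
have small integer entries, they need no rounding, and the selected positions
receive exactly equal attention. The proof recovers the full theorem, and it
slightly improves both the dimension and the number of bits in a query.
\end{abstract}

\section{Introduction}\label{sec:intro}

An attention unit decides which inputs to combine by taking inner products of
queries and keys, so the dimension and precision of these vectors limit the
combinations it can form. \citet{sht23} measure this limit with the
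\emph{$q$-sparse averaging} task $\qsa$. Each of $N$ tokens carries a vector
$z_i\in\R^{d'}$ and a set $y_i$ of $q$ positions, and must output the mean of
the vectors at those positions. Their main positive result (their Theorem~2)
states that one attention unit solves the task to accuracy $\epsilon$ with
embedding dimension $O(d'+q\log N)$ and $O(\log(\frac q\epsilon\log N))$ bits
of precision.

The difficulty lies in finding $N$ keys such that \emph{every} set $y$ of $q$
positions has a query whose scores are nearly equal on $y$ and clearly smaller
elsewhere. Two obvious attempts each miss one of the two bounds. The score
$-\prod_{s\in y}(j-s)^2$ of position $j$ is an inner product in dimension
$2q+1$ \citep{gale63}, but its coefficients can have $\Theta(q\log N)$ bits. A
Bloom filter \citep{bloom70} has one-bit entries, but the union bound that
excludes all false positives for all $y$ calls for dimension of order
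$q^2\log N$. \citet{sht23} meet both bounds by importing results from
compressed sensing.

We show that the Bloom filter can be repaired. In dimension $O(q\log N)$ it
has fewer than $q$ false positives, and the hash functions that define it can
also be used to cancel them.

\subsection{Our contributions}

\paragraph*{An elementary construction for sparse averaging.}
We reprove Theorem~2 of \citet{sht23} in the same model and for the full range
of parameters. For completeness we also prove its converse, their Theorem~4.

\begin{itheorem}
Consider one attention unit with embedding dimension $m$ and precision $p$.
\begin{enumerate}
\item It can approximate $\qsa$ to accuracy $\epsilon$ with
$m=O(d'+q\log N)$, using keys with entries in $\{0,1\}$ and queries with
integer entries of magnitude $O(q\log(N/\epsilon))$ (Theorem~\ref{thm:ub}).
\item It cannot achieve any accuracy $\epsilon<1/q$ unless
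$mp\ge\log_2\binom{N-1}{q}$ (Theorem~\ref{thm:lb}).
\end{enumerate}
\end{itheorem}

Their lower bounds for other architectures and for triple detection are
independent of these two theorems, and we do not revisit them.

\paragraph*{Comparison with the earlier proof.}
The proof of \citet{sht23} has four stages, of which the first three are
quoted from the literature.
\begin{enumerate}
\item A random sign matrix is a near-isometry on all sparse vectors
\citep{mpt07}.
\item Such a matrix maps disjointly supported sparse vectors to nearly
orthogonal ones \citep[Lemma~1.2]{ct05}.
\item A query for $y$ is obtained by summing an infinite series of
least-squares corrections \citep[Lemma~2.2]{ct05}.
\item The query is rounded, and the error is tracked through the softmax.
\end{enumerate}
Our proof uses none of these stages and quotes no theorem in their place. It
needs no concentration inequality, net, eigenvalue estimate, matrix inversion,
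or convex duality. The only property required of the keys is that each small
set of positions has most of its elements isolated by one of the hash
functions. Each query is then computed by finitely many additions and
subtractions of integers.

\subsection{Related work}

The hashing ideas used here are classical. Our contribution is to combine them
into a single linear score with small integer coefficients, and to observe
that this proves the sparse averaging theorem.

\paragraph{Sparse attention and retrieval.}
\citet{wwhl24} study the learnability of a variant of $\qsa$. Their
expressivity result uses near-orthogonal positional encodings, as the original
proof does. For embedding-based retrieval, \citet{wbnl25} bound the dimension
from below by packing query vectors. \citet{bbkp26} separate every $q$-set
from its complement with nearly optimal margin in dimension $O(q\log N)$,
using the Johnson--Lindenstrauss lemma, Maurey's lemma, and convex duality. A
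margin alone does not suffice for $\qsa$, because it does not make the scores
within the selected set nearly equal.

\paragraph{Hashing and group testing.}
Our isolation property (Lemma~\ref{lem:hash}) is a variant of the selector
property in group testing, and its proof is the standard one for random
expanders. The way we use it to bound the number of false positives comes from
the two-stage group testing method of \citet{dgv05}; see also the
list-disjunct matrices of \citet{inr10}. Storing a function as a sum of hashed
table entries, by peeling off isolated elements and substituting back, is the
method of \citet{mwhc96} and of the Bloomier filter \citep{ckrt04}. Those
works add in a finite group, where entries cannot grow. Attention adds real
numbers, so Lemma~\ref{lem:interp} must also control the size of the entries.

\paragraph{Sparse recovery with sparse matrices.}
\citet{kdxh09} and \citet{wxt10} use expanders to recover nonnegative sparse
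vectors, a problem dual to that of finding our queries. The algorithm of
\citet{kdxh09} has the same outline as our construction: it discards the
coordinates that meet a zero measurement and solves a linear system on the
rest. Unique recovery implies that suitable real queries exist, but does not
by itself bound their precision.

\subsection{Conclusion and future work}

Sparse averaging requires only a combinatorial property of the keys. The
compressed sensing construction does give something that ours does not, namely
a Euclidean margin of order $1/\sqrt q$, although this is not part of the
theorem. Both constructions choose their keys at random, and it would be
interesting to have explicit keys with the same parameters. We also leave open
the factor of $p$ between the lower bound of Theorem~\ref{thm:lb} and the key
dimension in Remark~\ref{rem:sharp}.

\section{Preliminaries}\label{sec:prelims}

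We write $[n]=\{1,\dots,n\}$, and $\B^{d'}$ is the closed Euclidean unit ball
of $\R^{d'}$. Standard basis vectors are denoted $e_1,e_2,\dots$, and
semicolons denote concatenation. The softmax acts on rows:
$\sm(A)_{i,j}=\exp(A_{i,j})/\sum_k\exp(A_{i,k})$. Throughout, $N\ge2$,
$1\le q\le N$, and $d'\ge1$.

\subsection{The attention model}

We use the model and notation of \citet{sht23}.

\begin{definition}
The class $\attn'_{d,m,d',p}$ consists of the maps
$f\colon\R^{N\times d}\to\R^{N\times d'}$ of the form
\[
f(X)=\sm\bigl(\phi(X)QK^\T\phi(X)^\T\bigr)\,\phi(X)V .
\]
Here the \emph{input MLP} $\phi\colon\R^d\to\R^m$ is an arbitrary function
applied to each row of $X$, while $Q,K\in\R^{m\times m}$ and
$V\in\R^{m\times d'}$. The entries of $Q$, $K$, $V$, and $\phi(X)$ are $p$-bit
fixed-point numbers. The class $\tr^{1,1}_{d,m,d',p}$ is defined in the same
way, with $V\in\R^{m\times m}$ and a second row-wise MLP $\R^m\to\R^{d'}$
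applied to the result.
\end{definition}

As in their proof, $\phi$ may read indices and copy data coordinates exactly,
and the softmax is evaluated exactly. (Remark~\ref{rem:data} treats data that
must be rounded.) We place a constant fraction of the $p$ bits before the
binary point, so that $p=O(\log R)$ suffices for integers of magnitude at most
$R\ge2$.

\section{Sparse averaging with hashed keys}\label{sec:averaging}

We recall the task, and then state the construction and its converse.

\begin{definition}[\citealp{sht23}]
Let $d=d'+q+1$. An input $X\in\R^{N\times d}$ has rows $x_i=(z_i;y_i;i)$,
where $z_i\in\B^{d'}$ and $y_i\in\binom{[N]}q$. Its target is given by
\[
\qsa(X)_i=\frac1q\sum_{j\in y_i}z_j .
\]
A map $f$ \emph{$\epsilon$-approximates $\qsa$} if
$\|f(X)_i-\qsa(X)_i\|_2\le\epsilon$ for all inputs $X$ and all $i\in[N]$.
\end{definition}

\subsection{Small integer embeddings of dimension $O(q\log N)$ suffice}

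\begin{theorem}[Fixed precision]\label{thm:ub}
Let $\epsilon\in(0,1)$, $m\ge d'+1024\,q\lceil\log_2(2N)\rceil$, and
$R=4q\lceil\ln(2N/\epsilon)\rceil$. If the integers in $[-R,R]$ are
representable at precision $p$, then some $f\in\attn'_{d,m,d',p}$
$\epsilon$-approximates $\qsa$.
\end{theorem}

Since $R\le4q(\ln N+2/\epsilon)$, the hypotheses hold with $m=O(d'+q\log N)$
and $p=O(\log(\frac q\epsilon\log N))$, and with all larger values. This is
Theorem~2 of \citet{sht23}. In fact a query entry needs only
$O(\log q+\log\log(4N/\epsilon))$ bits.

The proof is in Appendix~\ref{assec:ub} and runs as follows. We hash the
positions $O(\log N)$ times into $O(q)$ buckets, and let the key of a position
indicate its buckets. The query of $y$ puts a large penalty on every bucket
that $y$ misses. Fewer than $2q$ positions escape the penalty. On these, we
set the score to $1$ inside $y$ and $0$ outside, by adjusting buckets that
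contain only one of them. Each round of adjustments roughly doubles the
entries but halves the number of positions left to treat, so the entries
remain $O(q)$.

\subsection{Accurate embeddings must distinguish all index sets}

\begin{theorem}\label{thm:lb}
Let $N>q$ and $\epsilon<1/q$. If some $f$ in $\attn'_{d,m,d',p}$ or
$\tr^{1,1}_{d,m,d',p}$ $\epsilon$-approximates $\qsa$, then
\[
mp\ \ge\ \log_2\binom{N-1}{q}\ \ge\ q\log_2\frac{N-1}{q}.
\]
\end{theorem}

For $N\ge2q+1$ and $\epsilon=\frac1{2q}$ we get $mp\ge q$, which gives
Theorem~4 of \citet{sht23}. Their reduction from set disjointness sends a
single message, and the proof in Appendix~\ref{assec:lb} is the counting
argument that underlies it.

\appendix

\section{Proofs for Section~\ref{sec:averaging}}

\subsection{Proof of Theorem~\ref{thm:ub}}\label{assec:ub}

Set $L=\lceil\log_2(2N)\rceil$ and $B=512q$. The keys and queries come from
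the following lemma, which is proved in Appendix~\ref{assec:hash}.

\begin{lemma}\label{lem:select}
There are $u_1,\dots,u_N\in\{0,1\}^{LB}$ such that every $y\in\binom{[N]}q$
has an integer vector $w_y\in[-4q,4q]^{LB}$ with
\[
\ip{w_y}{u_j}=1\quad\text{for }j\in y,
\qquad
\ip{w_y}{u_j}\le0\quad\text{for }j\notin y.
\]
\end{lemma}

\begin{proof}[Proof of Theorem~\ref{thm:ub}]
Let $\alpha=\lceil\ln(2N/\epsilon)\rceil$ and
$\phi(x_i)=(z_i;\alpha w_{y_i};u_i)$, padded with zeros to length
$m\ge d'+2LB$. Apart from $z_i$, its entries are integers in $[-R,R]$. Let
$V,Q,K$ be the $0/1$ matrices that extract the three parts, so that position
$j$ has value $z_j$ and receives score $\alpha\ip{w_{y_i}}{u_j}$ in row $i$.

Fix $i$, and let $a_1,\dots,a_N$ be the softmax weights in that row. The
scores equal $\alpha$ on $y_i$ and are at most $0$ elsewhere. Hence
$\delta:=\sum_{j\notin y_i}a_j\le Ne^{-\alpha}\le\epsilon/2$, and
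$a_j=(1-\delta)/q$ for all $j\in y_i$. Therefore
\[
\|f(X)_i-\qsa(X)_i\|_2
=\Bigl\|\sum_{j\notin y_i}a_jz_j-\frac\delta q\sum_{j\in y_i}z_j\Bigr\|_2
\le2\delta\le\epsilon. \qedhere
\]
\end{proof}

\subsubsection{Keys and queries from isolating hash functions}
\label{assec:hash}

\begin{definition}
Let $h\colon[N]\to[B]$ and $S\subseteq[N]$. An element $j\in S$ is
\emph{isolated} in $S$ by $h$ if no other element of $S$ is mapped to the
bucket $h(j)$. The function $h$ is \emph{good for $S$} if it isolates more
than half of the elements of $S$.
\end{definition}

\begin{lemma}\label{lem:hash}
There are $h_1,\dots,h_L\colon[N]\to[B]$ such that for every $S\subseteq[N]$
with $1\le|S|\le2q$, some $h_\ell$ is good for $S$.
\end{lemma}

\begin{proof}
Fix $S$ of size $s\in[2q]$, and reveal the values of a uniformly random $h$ on
$S$ in increasing order of position. Call an element a \emph{repeat} if its
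bucket is already occupied. Whatever the earlier values are, this has
probability at most $2q/B=2^{-8}$. In a bucket with two or more elements, at
least half are repeats. So if $h$ is not good for $S$, there are at least
$s/4$ repeats. There are at most $2^s$ choices for the set of repeats, so this
has probability at most $2^s(2^{-8})^{s/4}=2^{-s}$.

For $L$ independent functions, the probability that none is good for $S$ is at
most $2^{-sL}\le(2N)^{-s}$. The sum over all $S$ is at most
$\sum_{s=1}^{2q}N^s(2N)^{-s}<1$.
\end{proof}

Fix such functions, and define the keys
$u_j=(e_{h_1(j)};\dots;e_{h_L(j)})\in\{0,1\}^{LB}$. We view $v\in\Z^{LB}$ as a
table with $L$ rows and $B$ columns. Then
\[
\ip{v}{u_j}=\sum_{\ell=1}^L v(\ell,h_\ell(j)),
\qquad\text{and we set}\qquad
\|v\|=\sum_{\ell=1}^L\max_{b\in[B]}|v(\ell,b)| .
\]
Every entry of $v$ and every score $\ip v{u_j}$ has magnitude at most $\|v\|$.
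The next lemma prescribes the scores on a small set.

\begin{lemma}\label{lem:interp}
For every $S\subseteq[N]$ with $|S|\le2q$ and every $g\colon S\to\{0,1\}$,
there is $v\in\Z^{LB}$ with $\|v\|\le|S|$ and $\ip v{u_j}=g(j)$ for all
$j\in S$.
\end{lemma}

\begin{proof}
We use induction on $|S|$, taking $v=0$ when $S$ is empty. Otherwise, let
$h_\ell$ be good for $S$, and let $S'$ be the set of elements of $S$ that it
does not isolate. Then $2|S'|+1\le|S|$. Let $v'$ be the vector given by the
induction hypothesis for $S'$ and $g|_{S'}$.

Obtain $v$ from $v'$ by adding $g(j)-\ip{v'}{u_j}$ to the entry
$(\ell,h_\ell(j))$ for each $j\in S\setminus S'$. Because $j$ is isolated,
this sets its score to $g(j)$ and changes no other score in $S$. The changes
are made at distinct entries of the single row $\ell$, and each has magnitude
at most $\|v'\|+1$. Hence $\|v\|\le2\|v'\|+1\le2|S'|+1\le|S|$.
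\end{proof}

It remains to apply this to $y$ together with its false positives.

\begin{proof}[Proof of Lemma~\ref{lem:select}]
Let $c\in\{0,1\}^{LB}$ mark the buckets that $y$ misses, so that $c(\ell,b)=1$
exactly when $b\notin h_\ell(y)$. Let $S=\{j\in[N]:\ip c{u_j}=0\}$. Then
$y\subseteq S$, and under every $h_\ell$, each element of $S\setminus y$
shares a bucket with an element of $y$. If $S\setminus y$ had $q$ or more
elements, adding $q$ of them to $y$ would give a set of size $2q$ for which no
$h_\ell$ is good. Thus $|S|<2q$.

Take $v$ from Lemma~\ref{lem:interp} for this $S$, with $g$ the indicator of
$y$, and put
\[
w_y=v-2q\,c .
\]
Its entries are integers of magnitude at most $4q$. For $j\in S$ we have
$\ip{w_y}{u_j}=g(j)$. For $j\notin S$ we have $\ip c{u_j}\ge1$, so
$\ip{w_y}{u_j}\le\|v\|-2q\le0$.
\end{proof}

This completes the proof of Theorem~\ref{thm:ub}. We add two refinements.

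\begin{remark}\label{rem:sharp}
Theorem~\ref{thm:ub} also holds for
$m\ge d'+1024\,q\lceil\log_2(16N/q)\rceil$. It suffices to prove
Lemma~\ref{lem:hash} with $L=\lceil\log_2(16N/q)\rceil\ge4$. Bound the
probability of a repeat by $s/B=2^{-8}\cdot\frac{s}{2q}$. One function then
fails to be good for $S$ with probability at most $2^{-s}(\frac s{2q})^{s/4}$,
and all $L$ fail with probability at most
$2^{-sL}(\frac s{2q})^s\le(\frac{s}{32N})^s$. Since $\binom Ns\le(eN/s)^s$,
the sum over all $S$ is at most $\sum_{s\ge1}(e/32)^s<1$.
\end{remark}

\begin{remark}\label{rem:data}
Suppose that the $z_i$ are arbitrary real vectors which $\phi$ must round.
Truncating their coordinates to $\lceil\log_2(2\sqrt{d'}/\epsilon)\rceil$
fractional bits moves each value, and hence each output, by at most
$\epsilon/2$. One then uses the construction with accuracy $\epsilon/2$. The
construction of \citet{sht23} also copies $z_i$, and would need the same step.
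\end{remark}

\subsection{Proof of Theorem~\ref{thm:lb}}\label{assec:lb}

\begin{proof}
The input MLP takes at most $2^{mp}$ values, so it suffices to show that
$y\mapsto\phi(0;y;N)$ is injective on $\binom{[N-1]}q$. Suppose that
$y\ne y'$ have the same image. For $j<N$, choose $y_j$ arbitrarily, and let
$z_j=e_1$ if $j\in y$ and $z_j=-e_1$ otherwise. Complete these rows to inputs
$X$ and $X'$ with last rows $(0;y;N)$ and $(0;y';N)$. Then $\phi(X)=\phi(X')$,
and so $f(X)=f(X')$. But
\[
\|\qsa(X)_N-\qsa(X')_N\|_2=\frac{2|y'\setminus y|}{q}\ge\frac2q>2\epsilon ,
\]
so $f$ has error greater than $\epsilon$ on one of the two inputs, a
contradiction.
\end{proof}

\end{document}
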